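# A Short Proof of the Self-Duality of Goebel's Smoothing

Claude

*Autonomous unpublished manuscript*

Goebel's smoothing commutes with conjugation of proper, lower semicontinuous, convex functions on a Hilbert space, and with partial and saddle conjugation of proper closed saddle functions. These results are derived here from one observation: the expression maximized in the conjugate of a smoothed function is a sum of three terms with a common maximizer. No rule for conjugating a sum or an inf-convolution, no proximal average, and no minimax theorem is used.

*Keywords:* Convex conjugate, Moreau envelope, self-dual smoothing, saddle functions

*2020 Mathematics Subject Classification:* 52A41, 49N15, 26B25, 90C25

## 1. Introduction

The conjugate of a Moreau envelope $e_\lambda f$ need not be differentiable. Goebel [3, 4] found that the modification $s_\lambda f=(1-\lambda^2)e_\lambda f+\frac\lambda2\|\cdot\|^2$, with $\lambda\in(0,1)$, avoids this defect and even satisfies

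$$(s_\lambda f)^*=s_\lambda(f^*)$$

for every proper, lower semicontinuous, convex $f$ on a Hilbert space [4, Theorem 2.2]. The general form of his result concerns partial conjugates of proper closed saddle functions [4, Theorem 3.2].

Two proofs appear in [4]. The one suggested by Simons covers convex functions. It combines the conjugation rules for sums, inf-convolutions and multiples with a change of variables and a quadratic identity in several parameters. The proof for saddle functions exchanges an infimum with a supremum over three variables, by a minimax theorem, and then solves a coupled quadratic problem. Bauschke, Moffat and Wang [2] later proved the convex case in $\mathbb R^n$ by identifying $s_\lambda f$ with a rescaled proximal average and citing the self-duality of that average. Related self-dual constructions are in [5] for saddle functions and in [8] for monotone operators. The comparisons made here are with the proofs printed in [2] and [4].

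In this note the supremum defining $(s_\lambda f)^*$ is evaluated by inspection. It splits into three terms that are largest at the same point, and self-duality then comes from the symmetry of $\|u\|^2+2\lambda\langle u,a\rangle+\|a\|^2$ in $u$ and $a$. In the convex case, where Simons's proof is also short, this removes the conjugate calculus and reduces the algebra to expanding one square. The saving is larger for saddle functions, where two one-line inequalities take the place of the minimax theorem and the quadratic problem.

The ingredients have precedents. The maximizer comes from Moreau's decomposition [6], whose short proof is included. The map $(u,a)\mapsto(u+\lambda a,a+\lambda u)$ is from [4, (4)], where subdifferential calculus is used to explain the convex result up to an additive constant. Studying a saddle function through subgradients of its convex parent goes back to Rockafellar [7]; for envelopes and partial conjugates, see also [1]. What is added is the splitting in Lemma 2.3 and its use for both theorems.

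## 2. The convex case

### 2.1. Preliminaries

Let $X$ be a real Hilbert space. We fix $\lambda\in(0,1)$, put $\gamma=1-\lambda^2$, and write $j=\frac12\|\cdot\|^2$ on any Hilbert space. For $g:X\to(-\infty,+\infty]$, the conjugate and the Moreau envelope are

$$g^*(p)=\sup_x\{\langle p,x\rangle-g(x)\},\qquad e_\lambda g(x)=\inf_z\{g(z)+\lambda^{-1}j(x-z)\}.$$

We write $a\in\partial g(u)$ if $g(u)$ is finite and $u$ maximizes $\langle a,\cdot\rangle-g$, so that $g(u)+g^*(a)=\langle a,u\rangle$. Since $j(d-\lambda a)\ge0$,

$$\langle a,d\rangle-\lambda^{-1}j(d)\le\lambda j(a),\quad\text{with equality at } d=\lambda a. \tag{1}$$

Let $f$ be proper, lower semicontinuous (lsc) and convex. *Moreau's decomposition* says that for every $p\in X$ there are $a,u\in X$ with

$$p=a+\lambda u,\qquad a\in\partial f(u),\qquad e_\lambda(f^*)(p)=f^*(a)+\lambda j(u). \tag{2}$$

We recall the standard proof. The function $f+\lambda j-\langle p,\cdot\rangle$ is proper, lsc and convex, and it is coercive because $f$ has a continuous affine minorant. Let $u$ be a minimizer and put $a=p-\lambda u$. Comparing $u$ with $u+t(z-u)$, for $t\in(0,1)$, gives

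$$f(z)-f(u)\ge\langle a,z-u\rangle-t\lambda j(z-u),$$

and $t\searrow0$ yields $a\in\partial f(u)$. Next, for every $a'$, the definition of $f^*$ and (1) give

$$f^*(a')+\lambda^{-1}j(p-a')\ge\langle a',u\rangle-f(u)+\langle p-a',u\rangle-\lambda j(u).$$

The right side does not depend on $a'$, and equality holds at $a'=a$. This proves (2).

### 2.2. Self-duality for convex functions

**Definition 2.1** ([4])**.** The smoothing of $g:X\to(-\infty,+\infty]$ is $s_\lambda g=\gamma\, e_\lambda g+\lambda j$.

**Theorem 2.2** ([4, Theorem 2.2])**.** *If $f$ is a proper, lsc, convex function on $X$ and $\lambda\in(0,1)$, then $(s_\lambda f)^*=s_\lambda(f^*)$.*

We state the computation for an arbitrary function with a subgradient, since it is needed again in Section 3.

**Lemma 2.3.** *Let $g:X\to(-\infty,+\infty]$, $a\in\partial g(u)$ and $p=a+\lambda u$. Then*

$$(s_\lambda g)^*(p)=\gamma\big[g^*(a)+\lambda j(u)\big]+\lambda j(p). \tag{3}$$

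**Proof.** Put $\bar x=u+\lambda a$. Then $p=\gamma a+\lambda\bar x$, so by the definitions $(s_\lambda g)^*(p)$ is the supremum over $x$ and $z$ of

$$\gamma\big[\langle a,z\rangle-g(z)\big]+\gamma\big[\langle a,x-z\rangle-\lambda^{-1}j(x-z)\big]+\lambda\big[\langle\bar x,x\rangle-j(x)\big].$$

The three brackets are largest when $z=u$, when $x-z=\lambda a$, and when $x=\bar x$, respectively. All three conditions hold at $(x,z)=(\bar x,u)$. Hence

$$(s_\lambda g)^*(p)=\gamma g^*(a)+\lambda\big[\gamma j(a)+j(u+\lambda a)\big].$$

The last bracket is $j(a)+\lambda\langle a,u\rangle+j(u)$. This is symmetric in $a$ and $u$, so it also equals $\gamma j(u)+j(a+\lambda u)$, and (3) follows. □

**Proof of Theorem 2.2.** Given $p$, take $a,u$ from (2). For $g=f$, the right side of (3) is $\gamma\,e_\lambda(f^*)(p)+\lambda j(p)=s_\lambda(f^*)(p)$. □

## 3. The saddle case

### 3.1. Preliminaries

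Let $Y$ be a second real Hilbert space. A *saddle function* $h:X\times Y\to[-\infty,+\infty]$ is convex in its first argument and concave in its second. Associate with it the functions

$$f(x,q)=\sup_y\{h(x,y)+\langle q,y\rangle\},\qquad \phi(p,y)=\sup_x\{\langle p,x\rangle-h(x,y)\}. \tag{4}$$

We call $(f,\phi)$ the *pair* of $h$. In the language of [4], $f$ and $-\phi$ are its convex and concave parents. As there, $h$ is *proper and closed* if $f$ and $\phi$ are proper convex functions on $X\times Y$ with $f^*=\phi$ and $\phi^*=f$. Both are then lsc.

Write $\check F(x,y)=F(x,-y)$. A *saddle conjugate* $h^*$ of a proper closed $h$ is any saddle function with pair $(\check\phi,\check f)$. It is again proper and closed. These functions form the conjugate class of [4, Section 3.1], whose extreme members are obtained by applying $\sup_x\inf_y$ and $\inf_y\sup_x$ to $\langle p,x\rangle+\langle q,y\rangle-h(x,y)$.

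To invert conjugacy formulas we use a textbook fact: a finite convex function that is locally bounded above is continuous, and so equals its biconjugate. This applies to $s_\lambda g$ whenever $g$ is convex and has a subgradient $a\in\partial g(u)$. Indeed, $e_\lambda g$ is convex as a partial infimum of a convex function, and by (1),

$$\langle a,x\rangle-g^*(a)-\lambda j(a)\le e_\lambda g(x)\le g(u)+\lambda^{-1}j(x-u).$$

By (2), every proper, lsc, convex function has such a subgradient.

### 3.2. Self-duality for saddle functions

**Definition 3.1** ([4])**.** The smoothing of a proper closed saddle function $h$ is

$$S_\lambda h(x,y)=\gamma\inf_z\sup_w\big\{h(z,w)+\lambda^{-1}j(x-z)-\lambda^{-1}j(y-w)\big\}+\lambda j(x)-\lambda j(y).$$

The infimum and supremum will only be used in the order written.

**Theorem 3.2** ([4, Theorem 3.2])**.** *Let $h$ be a proper closed saddle function on $X\times Y$, let $\phi$ be given by (4), and let $\lambda\in(0,1)$. Then, for all $x,p\in X$ and $y\in Y$,*

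$$s_\lambda\phi(p,y)=\big(S_\lambda h(\cdot,y)\big)^*(p), \tag{5}$$

$$S_\lambda h(x,y)=\big(s_\lambda\phi(\cdot,y)\big)^*(x). \tag{6}$$

Here $\phi$ is smoothed in both variables. Before proving the theorem, we deduce the statement on saddle conjugates by comparing parents, as in [4].

**Corollary 3.3** ([4, Corollary 3.3])**.** *If $h$ is a proper closed saddle function and $\lambda\in(0,1)$, then $S_\lambda h$ is a proper closed saddle function, and $(S_\lambda h)^*=S_\lambda(h^*)$ for any choice of the two saddle conjugates.*

**Proof.** By (6), $S_\lambda h$ is convex in $x$. It is concave in $y$, being a supremum over $p$ of a function concave in $(p,y)$. By (6), (5) and Theorem 2.2, its pair is $((s_\lambda\phi)^*,s_\lambda\phi)=(s_\lambda f,s_\lambda\phi)$, and these two functions are conjugate to each other. So $S_\lambda h$ is proper and closed.

No other function $H$ has this pair. To see this, fix $x$ and put $m=-S_\lambda h(x,\cdot)$, so that $m^*=s_\lambda f(x,\cdot)$. By (6), and by (4) for $H$,

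$$-m(y)=\sup_p\{\langle p,x\rangle-s_\lambda\phi(p,y)\}\le H(x,y)\le\inf_q\{s_\lambda f(x,q)-\langle q,y\rangle\}=-m^{**}(y).$$

The convex function $m$ lies between $-s_\lambda f(x,0)$ and the continuous function $s_\lambda\phi(0,\cdot)$. Hence $m^{**}=m$ and $H=S_\lambda h$.

Finally, $s_\lambda$ commutes with $F\mapsto\check F$, so $(S_\lambda h)^*$ has pair $(s_\lambda\check\phi,s_\lambda\check f)$. By the above, applied to $h^*$, the only function with that pair is $S_\lambda(h^*)$. □

**Proof of Theorem 3.2.** Fix $(p,y)$ and let $k(z)=\sup_w\{h(z,w)-\lambda^{-1}j(y-w)\}$. Definition 3.1 reads

$$S_\lambda h(\cdot,y)=s_\lambda k-\lambda j(y). \tag{7}$$

Apply (2) on $X\times Y$ to the function $f$ in (4), whose conjugate is $\phi$. This gives $(p,y)=(a,v)+\lambda(u,b)$ with

$$f(u,b)+\phi(a,v)=\langle a,u\rangle+\langle v,b\rangle,\qquad e_\lambda\phi(p,y)=c+\lambda j(u),$$

where $c=\phi(a,v)+\lambda j(b)$ is finite. Taking $w=v$ in the definition of $k$ and using (4), we get, for all $z$,

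$$k(z)\ge h(z,v)-\lambda j(b)\ge\langle a,z\rangle-c.$$

On the other hand, (4), (1) and $y=v+\lambda b$ give

$$k(u)\le\sup_w\{f(u,b)-\langle b,w\rangle-\lambda^{-1}j(y-w)\}=f(u,b)-\langle b,y\rangle+\lambda j(b)=\langle a,u\rangle-c.$$

Thus $k$ never equals $-\infty$, $a\in\partial k(u)$, and $k^*(a)=c$. By (7) and Lemma 2.3,

$$\big(S_\lambda h(\cdot,y)\big)^*(p)=\gamma\big[c+\lambda j(u)\big]+\lambda j(p)+\lambda j(y)=s_\lambda\phi(p,y),$$

which is (5). The function $k$ is convex, as a supremum of convex functions, and it has a subgradient. So the function (7) equals its biconjugate, and conjugating (5) gives (6). □
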